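# An extrapolated viscosity method for strict pseudocontractions and monotone operators: superpolynomial rates under an error bound and nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a viscosity method for finding a fixed point of a strict pseudocontraction that is also a zero of the sum of an inverse-strongly monotone and a maximal monotone operator in a Hilbert space. Even in the plane, the error of the usual method can be bounded below by a multiple of $1/n$ for every choice of viscosity weights. We add an occasional extrapolation and give an explicit rule for the weights and tolerances. The new method converges strongly to the usual viscosity solution whenever a common solution exists. Under a local linear error bound and a nondegeneracy condition of strict complementarity type, its error is $O(\exp(-n^{1/2-\varepsilon}))$ for every $\varepsilon>0$. The exponent improves to $1-\varepsilon$ if, in addition, the solution is sharp, or the anchor is constant and the active face is flat. The method uses no information about these conditions.

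## 1. Introduction and Preliminaries

Monotone inclusions with fixed point constraints often have many solutions. The viscosity method of Moudafi [15] selects one by means of a contraction and converges to it in norm. Theorem 2.1 of [1] is a result of this kind for a strict pseudocontraction and a sum of two monotone operators. It gives no rate, and it requires viscosity weights with a divergent sum, a condition going back to Halpern [9]. Our purpose is to reach the same solution much faster, while retaining strong convergence in general.

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction* [4], where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\qquad x,y\in C.$$
It is *$\kappa$-quasi-strict* if this is required only for $y$ in the fixed point set $F(S)$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x=Sx$. A mapping $A:C\to H$ is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if $\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2$ on $C$.

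We make the following standing assumption.

**(A)** $A$ is $\xi$-inverse-strongly monotone, and $B$ is maximal monotone with $\operatorname{Dom}(B)\subset C$. The mapping $S$ is $\kappa$-quasi-strict, with $I-S$ demiclosed at zero. The mapping $f:C\to C$ is $\alpha$-Lipschitz with $0\le\alpha<1$. The set $\mathcal F=F(S)\cap(A+B)^{-1}(0)$ is nonempty.

The set $\mathcal F$ is closed and convex. The *viscosity solution* $\bar x$ is the unique fixed point of $\operatorname{Proj}_{\mathcal F}f$. Put
$$G=f-I,\qquad g=G(\bar x),\qquad \mu=1-\alpha,\qquad \Phi_\lambda=(I+\lambda B)^{-1}(I-\lambda A).$$
Then $G$ is $2$-Lipschitz, $\langle g,q-\bar x\rangle\le0$ for $q\in\mathcal F$, and
$$\langle G(x),x-\bar x\rangle\le-\mu\|x-\bar x\|^2+\langle g,x-\bar x\rangle\le-\mu\|x-\bar x\|^2+\|g\|\operatorname{dist}(x,\mathcal F).\tag{1.1}$$

Starting from $x_1\in C$, we consider the process
$$\begin{cases}w_n=\operatorname{Proj}_C(x_n+h_nv_n),\\ y_n=\alpha_{n,1}z_n+\alpha_{n,2}f(w_n)+\alpha_{n,3}w_n,\\ x_{n+1}=\beta_nw_n+(1-\beta_n)\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big),\end{cases}\tag{1.2}$$
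where $h_n\ge0$, $v_n\in H$, $z_n\in C$ and $\|z_n-\Phi_{\lambda_n}w_n\|\le e_n$. When $h_n=0$ we set $v_n=G(x_n)$. The process of [1] is the case $h_n\equiv0$. The controls always satisfy:

**(R)** The $\alpha_{n,i}$ are nonnegative with sum $1$, and
$$\alpha_{n,1}\ge a,\qquad a\le\beta_n\le b<1,\qquad \kappa\le\gamma_n\le c<1,\qquad 0<d\le\lambda_n\le e<2\xi,$$
where $a,b,c,d,e$ are constants and $0<a\le1/2$.

Two further conditions are used only for rates. Let $\rho(x)=\|x-Sx\|+\|x-\Phi_dx\|$.

**(E)** *Error bound.* There is $K$ such that $\operatorname{dist}(x,\mathcal F)\le K\rho(x)$ for all $x\in C$ near $\bar x$.

**(N)** *Nondegeneracy.* There are a closed subspace $V$, constants $r_0,K,\eta>0$ and a mapping $\varphi:\{u\in V:\|u\|<r_0\}\to V^\perp$ with
$$\varphi(0)=0,\qquad\|\varphi(u)-\varphi(u')\|\le K(\|u\|+\|u'\|)\|u-u'\|,$$
such that the graph $\mathcal M=\{\bar x+u+\varphi(u)\}$ lies in $\mathcal F$, and
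$$\langle g,\pi(q)-q\rangle\ge\eta\|q-\pi(q)\|\quad\text{for all }q\in\mathcal F\text{ near }\bar x.$$
Here $P_V$ is the orthogonal projection and $\pi(x)=\bar x+P_V(x-\bar x)+\varphi(P_V(x-\bar x))$.

Condition (N) is modelled on partial smoothness with strict complementarity [12]. Corollaries 2.4 and 2.5 verify it in standard situations. We call $\bar x$ *sharp* if (N) holds with $V=\{0\}$, as happens when $\mathcal F$ is a singleton.

The closest earlier results known to us are the following.

- Restrictions on differences of successive controls can be avoided by the technique of Maingé [13].
- Rates of power type are known for viscosity residuals [17], and for Halpern iterates under Hölder error bounds [2].
- The adaptive weights of [10] need not have a divergent sum, but the convergence theorem there identifies the limit only as a fixed point.
- Linear rates are known for contractions [19], for bilevel minimization with a weakly sharp inner objective [18], and for Dykstra's method on explicitly given half-spaces [6].
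- Davis and Jiang [5] minimize a nonsmooth function with quadratic growth and an active manifold in $O(\log^3(1/\varepsilon))$ evaluations, using function values and subgradients.

In our problem there is no objective function, and $\mathcal F$ is accessible only through $S$, $A$ and the resolvent of $B$. We know of no earlier method with a superpolynomial rate under (A), (E) and (N). Theorem 2.2, the main result, provides one. Example 2.3 shows that no choice of controls in the process of [1] can do so.

Our rule adapts three existing ideas: geometrically decreasing steps [8], extrapolation after fast components have been damped [7], and weighting by inverse squared norms [11].

**Lemma 1.1** ([14]). *If $S:C\to C$ is a strict pseudocontraction, in particular if it is nonexpansive, then $I-S$ is demiclosed at zero.*

**Lemma 1.2.** *Let $d\le\lambda<2\xi$. Then $\Phi_\lambda$ is nonexpansive and $F(\Phi_\lambda)=(A+B)^{-1}(0)$. For $x\in C$ and $q\in F(\Phi_\lambda)$,*
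$$\|\Phi_\lambda x-q\|^2\le\|x-q\|^2-\Big(1-\frac\lambda{2\xi}\Big)\|x-\Phi_\lambda x\|^2,\qquad\|x-\Phi_dx\|\le2\|x-\Phi_\lambda x\|.$$

*Proof.* The first two assertions are standard [3]. Put $u=x-\Phi_\lambda x$, so that $u/\lambda-Ax\in B\Phi_\lambda x$. Monotonicity of $B$ gives
$$\langle u,\Phi_\lambda x-q\rangle\ge\lambda\langle Ax-Aq,x-q-u\rangle\ge-\frac{\lambda}{4\xi}\|u\|^2,$$
which is the first inequality. With $u'=x-\Phi_dx$, it also gives $\langle u/\lambda-u'/d,u'-u\rangle\ge0$. Hence $\|u-u'\|\le(1-d/\lambda)\|u\|$. ∎

From now on we write
$$t_n=\alpha_{n,2},\qquad\theta_n=1-\beta_n,\qquad\ell_n=h_n\|v_n\|,\qquad T_n=\gamma_nI+(1-\gamma_n)S,$$
$$r_n=\|w_n-\Phi_{\lambda_n}w_n\|+\|w_n-T_ny_n\|,\qquad s_n=t_n\|G(w_n)\|+e_n.$$
The letter $M$ denotes a constant that is independent of the iteration indices and may change from line to line.

**Lemma 1.3.** *Assume (A) and (R). There are $c_0,M>0$ such that, for all $q\in\mathcal F$,*
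$$\|x_{n+1}-q\|^2\le\|w_n-q\|^2-c_0r_n^2+2\theta_nt_n\langle G(w_n),w_n-q\rangle+2e_n\|w_n-q\|+Ms_n^2.\tag{1.3}$$
*Moreover,*
$$\|x_{n+1}-w_n\|\le r_n,\qquad\|y_n-w_n\|+\rho(y_n)\le M(r_n+s_n),\tag{1.4}$$
$$\|x_{n+1}-\bar x\|\le(1-\mu\theta_nt_n)\|w_n-\bar x\|+\theta_n(t_n\|g\|+e_n).\tag{1.5}$$

*Proof.* Put $u=w_n-\Phi_{\lambda_n}w_n$ and $y^0=w_n-\alpha_{n,1}u$. Then $y_n=y^0+\zeta$, where
$$\zeta=t_nG(w_n)+\alpha_{n,1}(z_n-\Phi_{\lambda_n}w_n),\qquad\|\zeta\|\le s_n.$$
By convexity and Lemma 1.2, $\|y^0-q\|^2\le\|w_n-q\|^2-a(1-e/(2\xi))\|u\|^2$. Also,
$$\|y_n-q\|^2=\|y^0-q\|^2+2\langle\zeta,w_n-q\rangle-2\alpha_{n,1}\langle\zeta,u\rangle+\|\zeta\|^2.$$
Since $\gamma_n\ge\kappa$, we have $\|T_ny_n-q\|\le\|y_n-q\|$. Therefore
$$\|x_{n+1}-q\|^2\le\beta_n\|w_n-q\|^2+\theta_n\|y_n-q\|^2-\beta_n\theta_n\|w_n-T_ny_n\|^2.$$
Applying Young's inequality to $\langle\zeta,u\rangle$ gives (1.3).

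The first part of (1.4) is immediate. The second follows from $\|y_n-w_n\|\le r_n+s_n$ and
$$(1-c)\|y_n-Sy_n\|\le\|y_n-w_n\|+r_n,\qquad\|y_n-\Phi_dy_n\|\le2\|y_n-w_n\|+2r_n.$$
Finally, $\|y_n-\bar x\|\le(1-\mu t_n)\|w_n-\bar x\|+t_n\|g\|+e_n$, which gives (1.5). ∎

## 2. Main results

We first show that suitable extrapolations can take over the role of the divergent sum of viscosity weights.

**Theorem 2.1.** *Assume (A) and (R), and let $\{x_n\}$ be generated by (1.2). Suppose that*

1. *$\alpha_{n,2}\to0$ and $\sum(\alpha_{n,2}+h_n)=\infty$;*
2. *$\sum h_n^2\|v_n\|^2<\infty$, and either $\sum e_n<\infty$ or $e_n=o(\alpha_{n,2})$;*
3. *for each $q\in\mathcal F$,*
$$\limsup_{n\to\infty}\frac{\langle v_n-G(x_n),x_n-q\rangle}{1+\|x_n-q\|^2}\le0.$$

*Then $\{x_n\}$ converges strongly to $\bar x$.*

*Proof.* Put $\delta_n=\|x_n-\bar x\|$. Let $e_n'=e_n$ if $\sum e_n<\infty$, and $e_n'=0$ otherwise. By condition 3, there are $\varepsilon_n\to0$ such that
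$$\|w_n-\bar x\|^2\le\delta_n^2+2h_n\big(\langle G(x_n),x_n-\bar x\rangle+\varepsilon_n(1+\delta_n^2)\big)+\ell_n^2.\tag{2.1}$$

We begin with boundedness. Put $L=2(1+\|g\|)/\mu$. For large $n$ we have $\ell_n\le1$ and $e_n\le t_n+e_n'$. By (1.1), the bracket in (2.1) is then nonpositive whenever $\delta_n\ge L$. Together with (1.5), this gives
$$\max\{\delta_{n+1},L+1\}\le\max\{\delta_n,L+1\}+\ell_n^2+e_n'.$$
Thus $\{x_n\}$ is bounded, and $s_n\to0$.

Fix $\varepsilon>0$. We claim that there is $\nu>0$ such that, for all large $n$ with $\delta_n\ge\varepsilon$,
$$r_n\ge\nu\quad\text{or}\quad\langle G(x_n),x_n-\bar x\rangle\le-\nu.\tag{2.2}$$
Otherwise there is a subsequence along which $\delta_n\ge\varepsilon$, $r_n\to0$, $x_n\rightharpoonup q$ and $\liminf\langle G(x_n),x_n-\bar x\rangle\ge0$. By (1.4), $y_n\rightharpoonup q$ and $\rho(y_n)\to0$ along it. Demiclosedness gives $q\in\mathcal F$. Then (1.1) gives $\limsup\langle G(x_n),x_n-\bar x\rangle\le-\mu\varepsilon^2$, a contradiction.

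In the first case of (2.2), inequality (1.3) and $\|w_n-x_n\|\le\ell_n\to0$ give
$$\delta_{n+1}^2\le\delta_n^2-c_0\nu^2/2$$
for large $n$. In the second case, (2.1) and (1.3) give, for large $n$,
$$\delta_{n+1}^2\le\delta_n^2-\nu h_n-(1-b)\nu t_n+\ell_n^2+Me_n'.$$
Hence there is $\nu'>0$ such that
$$\delta_{n+1}^2\le\delta_n^2-\nu'\min\{1,t_n+h_n\}+\ell_n^2+Me_n'\tag{2.3}$$
whenever $n$ is large and $\delta_n\ge\varepsilon$.

By conditions 1 and 2, $\delta_n<\varepsilon$ infinitely often. By (1.5), $\delta_{n+1}\le\delta_n+o(1)$. Summing (2.3) over each run of indices with $\delta_n\ge\varepsilon$ now gives $\limsup\delta_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎

For $h_n\equiv0$, this is [1, Theorem 2.1] without the restrictions on successive differences, a case accessible by known arguments [13]. The proof in [1] treats $S$ as a strict pseudocontraction, which (A) covers by Lemma 1.1.

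The error hypothesis $e_n\to0$ stated in [1] has to be strengthened. Indeed, take $H=C=\mathbb R$, $A=B=0$, $S=I$, $f=0$, $x_1=1$ and $z_n=x_n+\alpha_{n,2}/\alpha_{n,1}$. The errors tend to zero, but $x_n\equiv1$ and $\bar x=0$.

We now choose the weights and extrapolations explicitly.

**The rule.** Fix a nondecreasing integer sequence $N(j)\to\infty$ with $1\le N(j)\le j$. It may grow arbitrarily slowly. The steps are grouped into cycles, and cycle $k$ begins with step $n_k$. Only the first step of a cycle can have $h_n\ne0$.

Start with $n_1=1$, $h_1=0$ and $R_1=1/2$. In cycle $k$, put
$$j_k=\lceil-\log_2R_k\rceil,\qquad N_k=N(j_k),\qquad i_k=\lceil-\log_2\max\{\ell_{n_k},R_k^2\}\rceil.$$
A *stage of level $i$* consists of $N_k$ steps of (1.2) with $\alpha_{n,2}=2^{-i}$ and $e_n\le4^{-i}$. The other controls are arbitrary subject to (R).

1. *First sweep.* Run stages of levels $i_k,i_k+1,\dots,7j_k$. Call the resulting iterate $X_k'$.
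2. *Second sweep.* Continue with stages of levels $5j_k,\dots,7j_k$. Call the resulting iterate $X_k$. With $I_k$ the set of steps of this sweep, put
$$m_k=\sum_{n\in I_k}\theta_nt_n,\qquad u_k=\frac{X_k-X_k'}{m_k}.$$
3. *Extrapolation.* Let $v_{n_{k+1}}$ be the shorter of $u_k$ and $G(X_k)$, and put
$$\sigma_k=\max\{\|v_{n_{k+1}}\|,R_k^2\},\qquad\frac1{R_{k+1}^2}=\frac1{R_k^2}+\frac{\mu^2}{\sigma_k^2},$$
$$\chi_k=1-\frac{R_{k+1}^2}{R_k^2},\qquad h_{n_{k+1}}=\frac{\chi_k}\mu.$$

The method stores a fixed number of vectors and projects onto $C$ once per cycle. It uses $\alpha$, but none of the objects in (E) or (N). When those conditions hold, the first sweep brings the iterate very close to $\mathcal M$, and the second measures its drift along $\mathcal M$.

**Theorem 2.2.** *Assume (A) and (R), and let $\{x_n\}$ be generated by (1.2) with the rule above. Then $x_n\to\bar x$ strongly. If (E) also holds, there are $M,c_1>0$, depending on the problem and the run, such that the following hold for $n\ge2$.*

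*(a) Without further assumptions,*
$$\|x_n-\bar x\|\le MN(n)\sqrt{(\log n)/n}.$$

*(b) If (N) holds, then $\sum\alpha_{n,2}<\infty$ and*
$$\|x_n-\bar x\|\le M\exp\big(-c_1\sqrt n/N(n)\big).$$

*(c) If $\bar x$ is sharp, then*
$$\|x_n-\bar x\|\le M\exp\big(-c_1n/N(n)\big).$$

*(d) If (N) holds with $\varphi=0$, and $f$ is constant with $\alpha=0$, then*
$$\|x_n-\bar x\|\le M\exp\Big(-\frac{c_1n}{N(n)^2\log n}\Big).$$

The choice $N(j)=\lceil\log_2(1+j)\rceil$ gives the rates in the abstract.

*Proof.* The definitions give $0<\chi_k<1$ and
$$\chi_k=\frac{\mu^2R_{k+1}^2}{\sigma_k^2},\qquad\ell_{n_{k+1}}^2\le\chi_kR_{k+1}^2\le R_k^2-R_{k+1}^2,\qquad R_k^4\le2R_{k+1}^2.\tag{2.4}$$
In particular, $\sum\ell_n^2<\infty$, $1\le i_k\le2j_k$, and $t_n\le R_k$ throughout cycle $k$. That cycle has at most $10j_kN_k$ steps.

Put $\tau_k=2^{-7j_k}$. Since $(1-b)N_k2^{-5j_k}\le m_k\le2N_k2^{-5j_k}$ and $N_k\le j_k$,
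$$|I_k|m_k\le MR_k^4,\qquad\tau_k/m_k\le MR_k^2.\tag{2.5}$$

**Step 1. Strong convergence.** Since $e_n\le t_n$, (1.5) gives
$$\|x_{n+1}-\bar x\|\le\max\{\|w_n-\bar x\|,(1+\|g\|)/\mu\}.\tag{2.6}$$
By the Cauchy–Schwarz inequality,
$$\|X_k-\bar x\|\le M+\sum_{i\le k}\ell_{n_i}\le M\sqrt k.$$
Thus $\sigma_k^2\le Mk$, so $\sum\sigma_k^{-2}=\infty$ and $R_k\to0$. It follows that $t_n\to0$. Also $\prod(1-\chi_k)=0$, so $\sum h_n=\infty$. Conditions 1 and 2 of Theorem 2.1 hold.

To check condition 3, let $q\in\mathcal F$ and $\Theta=1+\|q-\bar x\|+\|X_k'-\bar x\|$. By (2.6), the second sweep stays within distance $M\Theta$ of $\bar x$. On that part of $C$, the function $x\mapsto\langle G(x),x-q\rangle$ is $M\Theta$-Lipschitz. By (1.4), every iterate of the sweep is within $\sum_{I_k}r_n$ of $X_k$.

Sum (1.3) over $I_k$, using $e_n\le t_n^2$, and apply Young's inequality:
$$\begin{aligned}\|X_k-q\|^2-\|X_k'-q\|^2&\le2m_k\langle G(X_k),X_k-q\rangle+M\Theta m_k\sum_{I_k}r_n-c_0\sum_{I_k}r_n^2+M\Theta^2m_k^2\\&\le2m_k\langle G(X_k),X_k-q\rangle+M\Theta^2|I_k|m_k^2.\end{aligned}$$
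The left side equals $2m_k\langle u_k,X_k-q\rangle-m_k^2\|u_k\|^2$. By (2.5),
$$\langle u_k-G(X_k),X_k-q\rangle\le MR_k^4\big(\Theta^2+\|u_k\|^2\big),\tag{2.7}$$
with $M$ independent of $q$.

If the rule selects $u_k$, then $\|u_k\|\le\|G(X_k)\|$. Both $\|u_k\|$ and $\|X_k'-\bar x\|$ are then at most $M(1+\|X_k-\bar x\|)$. So, whichever vector is selected,
$$\langle v_{n_{k+1}}-G(X_k),X_k-q\rangle\le MR_k^4\big(1+\|q-\bar x\|+\|X_k-\bar x\|\big)^2.\tag{2.8}$$
Since $X_k=x_{n_{k+1}}$, condition 3 holds, and $x_n\to\bar x$. The points $w_n$ and $y_n$ also tend to $\bar x$, and $\{\sigma_k\}$ is bounded.

For the rest of the proof, assume (E) and take $n$ and $k$ sufficiently large.

**Step 2. Distance to $\mathcal F$.** By (E) and (1.4),
$$\operatorname{dist}(w_n,\mathcal F)\le M(r_n+t_n).\tag{2.9}$$
Taking $q=\operatorname{Proj}_{\mathcal F}w_n$ in (1.3) gives
$$\operatorname{dist}(x_{n+1},\mathcal F)^2+c_0r_n^2\le\big(\operatorname{dist}(w_n,\mathcal F)+Mt_n\big)^2.$$
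Together with (2.9), this yields $\vartheta\in(0,1)$ such that
$$r_n\le M\big(\operatorname{dist}(w_n,\mathcal F)+t_n\big),\qquad\operatorname{dist}(x_{n+1},\mathcal F)\le\vartheta\operatorname{dist}(w_n,\mathcal F)+Mt_n.\tag{2.10}$$

Within a sweep, let $p_i$ be $2^i$ times the distance to $\mathcal F$ after level $i$. Treat the starting point, after any extrapolation, as the end of the preceding level. Once $\vartheta^{N_k}\le1/4$, we have $p_i\le p_{i-1}/2+M$.

The first sweep starts with $p_{i_k-1}\le M4^{j_k}$ and has at least $5j_k$ stages, so it ends with $p_{7j_k}\le M$. The second sweep starts with a bounded value and keeps it bounded. Therefore
$$\operatorname{dist}(X_k',\mathcal F)+\operatorname{dist}(X_k,\mathcal F)\le M\tau_k.\tag{2.11}$$
Summing (2.10) over the second sweep and using (1.4), we also get
$$\sum_{I_k}r_n\le Mm_k,\qquad\|u_k\|\le M.\tag{2.12}$$

**Step 3. The radius $R_k$ controls the error.** By (1.1), (1.3), (2.9) and Young's inequality,
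$$\|x_{n+1}-\bar x\|^2\le\|w_n-\bar x\|^2+Mt_n^2.$$
At an extrapolation, (1.1), (2.4), (2.8) and (2.11) give
$$\|w_{n_{k+1}}-\bar x\|^2\le(1-2\chi_k)\|X_k-\bar x\|^2+M\chi_kR_{k+1}^2.$$
Since $\{\sigma_k\}$ is bounded, (2.4) gives $R_{k+1}^2\le M\chi_k$. The sum of $t_n^2$ over cycle $k+1$ is therefore at most
$$MN_{k+1}\big(\ell_{n_{k+1}}^2+R_{k+1}^4\big)\le MN_{k+1}\chi_kR_{k+1}^2.$$

Let $E_k$ be the maximum of $\|x_{n+1}-\bar x\|^2$ over the steps of cycle $k$. Using $1-2\chi_k\le(1-\chi_k)^2$ and $R_{k+1}^2=(1-\chi_k)R_k^2$, we obtain
$$\frac{E_{k+1}}{R_{k+1}^2}\le(1-\chi_k)\frac{E_k}{R_k^2}+\chi_kMN_{k+1}.$$
As $N_k$ is nondecreasing, induction gives
$$E_k\le MN_kR_k^2\le MN(j_k)4^{-j_k}.\tag{2.13}$$

Boundedness of $\sigma_k$ also gives $k\le MR_k^{-2}$. If step $n$ belongs to cycle $k$, then $n\le M4^{j_k}j_kN(j_k)$. When $j_k\le\log_2n$, this and (2.13) give (a). When $j_k>\log_2n$, (2.13) directly gives $E_k\le M/n$. This proves (a).

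Assume (N) from now on.

**Step 4. Distance to $\mathcal M$.** Write $D(x)=\operatorname{dist}(x,\mathcal M)$. Since $\langle g,u+\varphi(u)\rangle\le0$ for all small $u\in V$, we have $g\perp V$. Near $\bar x$, the mapping $I-\pi$ is Lipschitz and vanishes on $\mathcal M$. Hence
$$D(x)\le\|x-\pi(x)\|\le MD(x).$$

For $w\in C$ near $\bar x$, applying (N) at $\operatorname{Proj}_{\mathcal F}w$ gives
$$\langle g,w-\pi(w)\rangle\le-\eta D(w)+M\operatorname{dist}(w,\mathcal F).$$
Let $q\in\mathcal M$. Using $g\perp V$, the bound on $\varphi$, and $\|G(w)-g\|\le2\|w-\bar x\|$, we deduce
$$\langle G(w),w-q\rangle\le-\eta D(w)+M\operatorname{dist}(w,\mathcal F)+M(\|w-\bar x\|+\|q-\bar x\|)\|w-q\|.$$
Insert this in (1.3), and let $\|w_n-q\|$ tend to $D(w_n)$. The last term is then $o(1)D(w_n)$. By (2.9) and Young's inequality,
$$D(x_{n+1})^2\le D(w_n)^2-(1-b)\eta t_nD(w_n)+Mt_n^2.$$
Distinguishing whether $D(w_n)/t_n$ exceeds $2M/((1-b)\eta)$, we find $\eta_1,K_1>0$ such that
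$$D(x_{n+1})\le\max\{D(w_n)-\eta_1t_n,\ K_1t_n\}.\tag{2.14}$$
We take $K_1$ at least as large as the constant in (2.11), and consider only cycles with $N_k\eta_1\ge2K_1+3$.

Say that a stage with weight $t$ *settles* if it ends with $D\le K_1t$. By (2.14), a stage that does not settle lowers $D$ by at least $N_k\eta_1t$.

If a stage settles, the next stage, with weight $t'$, starts with $D\le(2K_1+2)t'$. Within a cycle this follows from $t'\ge t/2$. Between cycles it follows from $\ell_{n_{k+1}}\le2t'$ and $\tau_k\le R_{k+1}^2/2\le t'$. Therefore the next stage settles too.

We claim that some stage settles. If $g=0$, then (N) says that $\mathcal F$ and $\mathcal M$ coincide near $\bar x$, and (2.11) proves the claim.

Suppose that $g\ne0$ and no stage settles. The first stage of cycle $k+1$ lowers $D$ by at least $3t'$, while the extrapolation raises it by at most $2t'$. Thus
$$D(X_{k+1})\le D(X_k)-R_{k+1}^2/2,$$
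so $\sum R_k^2<\infty$. On the other hand,
$$\|u_k\|\ge\frac{D(X_k')-D(X_k)}{m_k}\ge\eta_1,\qquad\|G(X_k)\|\to\|g\|>0.$$
Hence $\sigma_k$ is bounded away from zero and $R_k^{-2}\le Mk$. This contradicts $\sum R_k^2<\infty$.

All sufficiently late stages therefore settle. Consequently,
$$D(w_n)\le Mt_n,\qquad D(X_k')+D(X_k)\le M\tau_k.\tag{2.15}$$

**Step 5. Proof of (b) and (c).** Put $\delta=\sqrt{N_k}R_k$, which tends to zero. By (2.13), $X_k$ and $X_k'$ are within $M\delta$ of $\bar x$. By (2.15) and the bound on $\varphi$,
$$\|P_{V^\perp}(X_k-X_k')\|\le M\delta\|X_k-X_k'\|+M\tau_k.$$
Dividing by $m_k$ and using (2.5) and (2.12) gives $\|P_{V^\perp}u_k\|\le M\delta$.

Let $\nu\in V$ be a unit vector, and take $q=\pi(X_k-\delta\nu)\in\mathcal M$. Then
$$X_k-q=\delta\nu+\zeta,\qquad\|\zeta\|\le M(\tau_k+\delta^2)\le M\delta^2.$$
Since $g\perp V$, we have $|\langle G(X_k),\nu\rangle|\le M\delta$. Now (2.7) and (2.12) give $\delta\langle u_k,\nu\rangle\le M\delta^2$. Thus $\|u_k\|\le M\delta$, so $\sigma_k^2\le MN_kR_k^2$ and
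$$R_{k+1}^{-2}\ge\Big(1+\frac1{MN_k}\Big)R_k^{-2}.\tag{2.16}$$

It follows that at most $MN(j)$ cycles have $j_k=j$. Therefore
$$\sum t_n\le M\sum_jN(j)^22^{-j}<\infty,$$
and every step $n$ in cycle $k$ satisfies $n\le Mj_k^2N(j_k)^2$. This gives $j_k\ge\sqrt n/(MN(n))$, and (2.13) proves (b).

If $V=\{0\}$, then (2.15) and (2.5) give $\|u_k\|\le MR_k^2$. Hence $R_{k+1}\le\sigma_k/\mu\le MR_k^2$, and eventually $j_{k+1}\ge3j_k/2$. Every step $n$ in cycle $k$ then satisfies $n\le Mj_kN(j_k)$, and (2.13) proves (c).

**Step 6. Proof of (d).** Here $\mu=1$ and $G(x)=g-(x-\bar x)$. Apply (1.3) with $q=\pi(w_n)+\frac{r_0}2\nu$, for all unit vectors $\nu\in V$. By (2.10) and (2.15), both $r_n$ and $\|w_n-\pi(w_n)\|$ are $O(t_n)$. We obtain
$$\big\|P_V(x_{n+1}-\bar x)-(1-\theta_nt_n)P_V(w_n-\bar x)\big\|\le Mt_n^2.\tag{2.17}$$
Summing the increments over $I_k$ and using (2.12) gives $P_Vu_k=P_V(\bar x-X_k)+O(m_k)$. With (2.5) and (2.15), this yields
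$$u_k=\bar x-X_k+O(R_k^2).$$
The same formula holds for $v_{n_{k+1}}$. Indeed, $u_k$ is eventually selected if $g\ne0$, and $G(X_k)=\bar x-X_k$ if $g=0$.

Put $\Delta_k=\|X_k-\bar x\|$. After the extrapolation, the error is at most $(1-\chi_k)\Delta_k+MR_k^2$. During the next cycle, (2.17) shows that the norm of its $V$-component grows by at most $MN_{k+1}R_{k+1}^2\le MR_k^{3/2}$. At the end of that cycle, its $V^\perp$-component is $O(\tau_{k+1})$. Therefore
$$\Delta_{k+1}\le\frac{R_{k+1}^2}{R_k^2}\Delta_k+MR_k^{3/2},\qquad R_{k+1}\le\sigma_k\le\Delta_k+MR_k^2.\tag{2.18}$$

Fix a large $k$, and write $R=R_k$, $j=j_k$ and $Y_l=R_{k+l}/R$. By (2.13), $\Delta_k\le M\sqrt j\,R$. Iterating (2.18) gives
$$Y_{l+1}\le M\sqrt j\,Y_l^2+M(l+1)R^{1/2}.$$
As long as $l\le j^2$ and $Y_l\ge R^{1/5}$, we therefore have $Y_{l+1}\le jY_l^2$ and $j_{k+l}\le2j$. In this range, (2.16) makes $jY_l\le1/2$ after $O(N(2j)\log j)$ cycles. After that, $jY_{l+1}\le(jY_l)^2$, so $O(\log j)$ further cycles bring $Y_l$ below $R^{1/5}$.

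Since $N(2j)\log j=o(j^2)$, we conclude that $R_{k+l}<R_k^{6/5}$ for some $l\le MN(2j)\log j$. Thus, for large $j$, at most $MN(3j)\log j$ cycles have $j\le j_k\le1.1j$. Summing over geometric ranges of $j$, we see that every step $n$ in cycle $k$ satisfies
$$n\le Mj_kN(3j_k)^2\log j_k.$$
Considering separately $3j_k\le n$ and $3j_k>n$, we get $j_k\ge n/(MN(n)^2\log n)$. Now (2.13) proves (d). ∎

The next example shows that the extrapolation cannot be replaced by a better choice of weights.

**Example 2.3.** Let $H=\mathbb R^2$, $C=[-1,1]\times[0,1]$, $S=I$ and $f\equiv(0,1)$. Let $B$ be the normal cone operator of $C$, and let
$$A=\nabla\psi,\qquad\psi(r,s)=\frac{s^2}{2(2+r)}.$$
The Hessian of $\psi$ is positive semidefinite with norm at most $2$ on $C$, so we may take $\xi=1/2$. Here $\mathcal F=[-1,1]\times\{0\}$ and $\bar x=0$. Since $\rho(r,s)\ge ds/3$, (E) holds. Condition (N) holds with $V=\mathbb R\times\{0\}$ and $\varphi=0$. Thus Theorem 2.2(d) applies.

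Now run (1.2) from $x_1=(1,0)$ with $h_n=e_n=0$ and any controls satisfying (R), preassigned or adaptive. We claim that
$$\|x_n-\bar x\|\ge\frac{k_0}{2n}\quad\text{for every }n,\qquad k_0=\frac{a(1-b)d}{18}.$$

The function $Q(r,s)=r+k_0(1-r)s^2$ is nondecreasing in each variable on $[0,1]^2$. Suppose that $x_n=(r,s)\in[0,1]^2$. The first coordinate of $z_n$ exceeds $r$ by at least
$$\min\{1-r,\,ds^2/18\}\ge(1-r)ds^2/18.$$
With $\omega=\theta_nt_n$, the coordinates of $x_{n+1}$ are therefore at least $(1-\omega)Q(x_n)$ and $\omega$, respectively. If $Q(x_n)\ge k_0/n$, then
$$Q(x_{n+1})\ge\frac{(1-\omega)k_0}n+\frac{k_0\omega^2}2\ge\frac{k_0}n-\frac{k_0}{2n^2}\ge\frac{k_0}{n+1}.$$
Since $Q(x_1)=1$ and $Q(x)\le2\|x\|$, the claim follows by induction.

Theorem 2.2 has the following consequences. The descriptions of $\mathcal F$ in them need not be known to the method.

**Corollary 2.4.** *In the setting of Theorem 2.2, assume (E). Suppose that, near $\bar x$,*
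$$\mathcal F=\{x\in\bar x+L:\psi_i(x)\le0,\ 1\le i\le m\},$$
*where $L$ is a closed subspace, $m\ge0$, and the $\psi_i$ are $C^2$ functions vanishing at $\bar x$. Suppose that the vectors $a_i=P_L\nabla\psi_i(\bar x)$ are linearly independent, and that $P_Lg=\sum\nu_ia_i$ with all $\nu_i>0$. Then conclusion (b) of Theorem 2.2 holds.*

*Proof.* Put $W=\operatorname{span}\{a_i\}$ and $V=L\cap W^\perp$. By the implicit function theorem, the common zero set of the $\psi_i$ in $\bar x+L$ is locally the graph of a $C^2$ mapping $\varphi$ from $V$ to $W$, with $\varphi(0)=0$ and $\varphi'(0)=0$.

For $q\in\mathcal F$ near $\bar x$, put $w=q-\pi(q)\in W$. Then $\psi_i(q)=\langle a_i,w\rangle+o(\|w\|)$ and $\psi_i(q)\le0$. Hence
$$-\langle g,w\rangle=\sum\nu_i|\langle a_i,w\rangle|+o(\|w\|).$$
The sum is a norm on the finite-dimensional space $W$, so (N) holds. ∎

**Corollary 2.5.** *In the setting of Theorem 2.2, let $H$ be finite-dimensional. Suppose that the graphs of $A$, $B$ and $S$ are finite unions of convex polyhedra. If $g$ lies in the relative interior of the normal cone to $\mathcal F$ at $\bar x$, then conclusion (b) holds. If $f\equiv u$ and $\alpha=0$, then conclusion (d) holds for every $u\in C$ outside a finite union of hyperplanes.*

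*Proof.* A multifunction whose graph is a finite union of convex polyhedra is locally upper Lipschitz at every point [16]. Applying this at $0$ to the inverse of $x\mapsto(x-Sx,x-\Phi_dx)$ gives (E).

The set $\mathcal F$ is convex and is a finite union of polyhedra, so it is a polyhedron. Let $\mathcal N$ be its normal cone at $\bar x$, and take $V=\mathcal N^\perp$ and $\varphi=0$. Then $\bar x+V$ lies in $\mathcal F$ near $\bar x$. If $g$ is in the relative interior of $\mathcal N$, there is $\eta>0$ such that $g+\eta\nu\in\mathcal N$ for every unit vector $\nu\in V^\perp$. This gives the inequality in (N).

For $f\equiv u$, the relative interior condition can fail only if $u$ belongs to the sum of a face of $\mathcal F$ and the relative boundary of that face's normal cone. There are finitely many such sets, and each has dimension less than $\dim H$. ∎

We end with variational inequalities. Let $VI(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

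**Theorem 2.6.** *Let $A$, $S$ and $f$ be as in (A), and suppose that $\mathcal F=F(S)\cap VI(C,A)\ne\emptyset$. Put $\Phi_\lambda=\operatorname{Proj}_C(I-\lambda A)$, and generate $\{x_n\}$ by (1.2) with (R) and the rule above. Then $\{x_n\}$ converges strongly to the fixed point of $\operatorname{Proj}_{\mathcal F}f$. If (E) holds, so do conclusions (a)–(d) of Theorem 2.2, each under its stated hypotheses.*

*Proof.* Take $B$ to be the normal cone operator of $C$. It is maximal monotone, its resolvents equal $\operatorname{Proj}_C$, and $(A+B)^{-1}(0)=VI(C,A)$; see [3]. Apply Theorem 2.2. ∎
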